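# Weak Completeness for Partial Learning Is $\Pi^1_1$-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** A partial learner must output one correct grammar infinitely often and every other grammar only finitely often. Jain and Kinber compared partial learning problems by weak and strong reductions and gave examples of complete classes. We ask whether the weakly complete classes have a structural characterization, as they do in Gold's model. We show that no arithmetical condition characterizes them: weak completeness is $\Pi^1_1$-complete, already for decidable classes of cofinite languages. A class can be complete on all hyperarithmetical texts without being complete. A complete class can also force every reduction to depend on the text to an arbitrarily high recursive ordinal rank. On the positive side, the weakly complete degree is characterized by a fixed point property derived from Gold's unlearnable class.

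## 1 Introduction

In Gold's model **TxtEx** [6], a learner reads a text for a language and must converge to a grammar for it. Angluin [1] showed that each language $L$ in a learnable class has a *tell-tale*: a finite subset of $L$ contained in no proper subset of $L$ from the class. Osherson, Stob and Weinstein [11] removed this obstacle by passing to *partial learning*, under which the class $\mathcal E$ of all recursively enumerable (r.e.) languages is learnable.

The relative difficulty of learning problems, called their intrinsic complexity, is measured by reductions [5, 9]. Jain and Kinber [7] defined such reductions for partial learning. One operator translates texts, and another translates conjectures back. The reduction is *strong* if the output language of the first operator depends only on its input language. It is *weak* if the output language may depend on the particular text. They found a complete class for each reducibility, and many incomplete ones.

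What makes a class weakly complete? For **TxtEx**, Jain, Kinber and Wiehagen [8] characterized the complete classes by the presence of a subclass with suitable topological and algorithmic properties. The weakly complete class $\mathbf{iCOINIT}_*$ of [7] suggests a similar answer for partial learning, since none of its members has a tell-tale. One might expect a class to be weakly complete exactly when it has a nonempty uniformly r.e. subclass without tell-tales, or exactly when some fixed class of this kind strongly reduces to it.

For uniformly r.e. classes, conditions of this sort are arithmetical. So are the usual learnability properties: Beros [2] proved that explanatory learnability is $\Sigma^0_4$-complete and behaviourally correct learnability is $\Sigma^0_5$-complete. The upper bounds hold because the quantifier over all texts can be restricted to recursive texts [3] and to limit recursive texts [2], respectively.

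Our main result is that no such condition is correct. Weak completeness for partial learning is $\Pi^1_1$-complete (Theorem 18). This holds even for classes of cofinite languages whose complements form a decidable family of finite sets. These are indexed families of regular languages, with decidable inclusion and equality. Strong completeness, in contrast, is arithmetical (Proposition 6).

The result and its proof have three further consequences. No hyperarithmetical list of weakly complete classes accounts for all the others through strong reductions (Corollary 19). The quantifier over texts cannot be restricted even to the hyperarithmetical texts (Corollary 20). Finally, the dependence on the text that a complete class forces on its reductions can exceed any given recursive ordinal (Corollary 21).

There is nevertheless a short exact characterization. We define an operation $J$ that places one more copy of Gold's obstacle on top of a class. Then $\mathcal L$ is weakly complete iff $J(\mathcal L)$ weakly reduces to $\mathcal L$ (Theorem 7).

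The idea of the main construction is to turn the freedom of a weak reduction into an obligation. Suppose a reduction is shown a proper subset of a language $A$ for a long time, and then the rest of $A$. Our target class forces it to record a large number, by omitting an element from its output forever. The recorded numbers form a string, and the manoeuvre can be repeated as long as this string lies in a given tree. An infinite path then produces a coinfinite output. The difficulty is to prevent the reduction from recording small numbers in advance and so leaving the tree. We do this with the recursion theorem relative to the halting problem.

The stable conditions in our proof adapt the locking sequences of Blum and Blum [3]. The counters of Lemma 5 adapt the completeness proof for $\mathbf{iCOINIT}_*$ in [7]. Using $\Pi^1_1$-completeness to rule out a characterization is familiar from computable structure theory (see [4]).

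## 2 Preliminaries

We follow [12] for recursion theory and [7] for learning theory. Result numbers from [7] refer to the conference version.

Let $N=\{0,1,\ldots\}$, and let $\subset$ denote proper inclusion. We write $W_i$ for the r.e. set with grammar $i$, $W_{i,s}$ for its finite part enumerated within $s$ steps, and $D_i$ for the finite set with canonical index $i$. The function $pad$ is one-one and recursive, with $W_{pad(i,j)}=W_i$. The halting set is $K$, with enumeration $(K_s)$ and jump $K'$. The $e$-th partial $X$-recursive function is $\varphi^X_e$, and $\varphi^X_{e,s}$ is its $s$-step approximation. All classes of languages are subclasses of $\mathcal E$.

A *text* $T$ is an infinite sequence over $N\cup\{\#\}$. It is a text for $\mathrm{content}(T)$, the set of numbers occurring in it. For any sequence, $[n]$ denotes its first $n$ entries. We write $\Lambda$ for the empty sequence, $\diamond$ for concatenation and $\sqsubseteq$ for the prefix relation. An *operator* is a recursive, prefix-preserving map on finite sequences that sends infinite sequences to infinite sequences. We describe operators on texts by saying what they list at each stage; a $\#$ is also output at each stage.

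**Definition 1.** [11] A sequence $p_0p_1\ldots$ *witnesses* **Part**-*learnability of* $L$ if exactly one number occurs in it infinitely often, and that number is a grammar for $L$. A class is **Part**-learnable if some recursive learner outputs such a sequence on every text for every $L$ in the class.

**Definition 2.** A pair of operators $(\Theta,\Psi)$ *works on* a text $T$ *with target* $\mathcal L'$ if

(a) $\mathrm{content}(\Theta(T))\in\mathcal L'$, and

(b) $\Psi$ maps every sequence witnessing **Part**-learnability of $\mathrm{content}(\Theta(T))$ to one witnessing **Part**-learnability of $\mathrm{content}(T)$.

Following [7], $\mathcal L\le^{Weak}_{\mathbf{Part}}\mathcal L'$ if some pair works, with target $\mathcal L'$, on all texts for members of $\mathcal L$. If also $\mathrm{content}(\Theta(T))$ depends only on $\mathrm{content}(T)$ for these texts, then $\mathcal L\le^{Strong}_{\mathbf{Part}}\mathcal L'$.

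Both relations are transitive. Since $\mathcal E$ is **Part**-learnable, $\mathcal L$ is *weakly complete* iff $\mathcal E\le^{Weak}_{\mathbf{Part}}\mathcal L$, and similarly for strong completeness. We call $\mathcal L$ weakly complete *on* a collection of texts if one pair works, with target $\mathcal L$, on all texts for r.e. languages in that collection.

We call $\mathrm{content}(\Theta(T))$ the *image* of $T$. By (b), if a pair works on two texts for different languages, then their images differ.

**Definition 3.** (a) $\mathcal{COFIN}$ is the class of all cofinite languages. A *decidable cofinite class* is a class $\{N-D_i: i\in S\}$ with $S$ recursive. An index for it is a program deciding $S$.

(b) Let $n*L=\{x:x<n\}\cup\{n+1+x:x\in L\}$, and
$$J(\mathcal L)=\{N\}\cup\{n*L:n\in N,\ L\in\mathcal L\}.$$

Thus $J(\{\emptyset\})$ consists of $N$ and its finite initial segments, the standard form of Gold's unlearnable class.

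A *tree* is a nonempty set of finite strings over $N$ that is closed under prefixes. A *path* is an infinite sequence all of whose prefixes lie in the tree. In a tree $V$ without paths, $\mathrm{rank}_V(u)=\sup\{\mathrm{rank}_V(u\diamond t)+1:u\diamond t\in V\}$. We use the following classical facts (see [12, 13], and [10] for the last).

- (T1) For every $\Pi^1_1$ set $S$ there are uniformly recursive trees $V_n$ such that $n\in S$ iff $V_n$ has no path.
- (T2) Some recursive tree has a path but no hyperarithmetical path.
- (T3) For every recursive ordinal $\alpha$, some recursive tree $V$ without paths has $\mathrm{rank}_V(\Lambda)\ge\alpha$.
- (T4) For every recursive ordinal $\alpha$, some recursive tree has exactly one path, and that path is Turing equivalent to $\emptyset^{(\alpha)}$.

A tree is *upward closed* if increasing entries of a member always gives a member. Let $V^\uparrow$ consist of the strings that dominate, entry by entry, a member of $V$ of the same length. This is an upward closed tree containing $V$, and it is recursive uniformly in $V$.

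If $y$ is a path of $V^\uparrow$, the members of $V$ dominated by $y$ form an infinite tree whose branching is bounded by $y$. Hence a recursive $V$ then has a path recursive in the jump of $y$. If $V$ has only one path, that path is recursive in $y$.

## 3 Basic Properties of Reductions

The first lemma lets us replace $\Psi$ by a partial $K'$-recursive function on grammars.

**Lemma 4.** *(a) For every operator $\Psi$ there is a partial $K'$-recursive $h$ such that, if $\Psi(ppp\ldots)$ witnesses **Part**-learnability of $L$, then $W_{h(p)}=L$.*

*(b) For every partial $K'$-recursive $h$ there is an operator $\Psi$ such that, if $p$ is the only number occurring infinitely often in $p_0p_1\ldots$ and $h(p)$ is defined, then $\Psi(p_0p_1\ldots)$ witnesses **Part**-learnability of $W_{h(p)}$.*

*Proof.* (a) Let $h(p)$ be the least number occurring infinitely often in $\Psi(ppp\ldots)$.

(b) The graph of $h$ is $\Sigma^0_3$. So there is a recursive $f$ such that $h(p)=q$ iff $W_{f(p,q,z)}$ is infinite for some $z$.

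On reading $p_n$, write the number of its earlier occurrences as a coded triple $\langle q,z,s\rangle$. Output $n$. Also output $pad(q,\langle p_n,z\rangle)$ if $W_{f(p_n,q,z),s+1}\neq W_{f(p_n,q,z),s}$.

The numbers output infinitely often are exactly the $pad(q,\langle p,z\rangle)$ with $W_{f(p,q,z)}$ infinite. There is at least one, and all are grammars for $W_{h(p)}$. Now apply the operator of [7, Proposition 6], which replaces each entry $r$ by $pad(r,j)$, where $j$ counts the earlier entries smaller than $r$. Exactly one number then occurs infinitely often, namely a padded version of the least number that did so before. ∎

**Lemma 5.** *From $T[s]$ and $k$ one can compute a number $c_k^s$ such that:*

*(a) $c^0_k=0$, and $c^s_k\in\{c^{s-1}_k,s\}$ for $s>0$;*

*(b) if $T$ is a text for an r.e. language with least grammar $d$, then $c_k=\lim_s c^s_k$ is finite for $k<d$ and is $\infty$ for $k\ge d$.*

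*Proof.* For $s>0$ write $c=c^{s-1}_k$. Put $c^s_k=s$ if $k>0$ and $c^s_{k-1}=s$, or if
$$W_{k,c}\subseteq\mathrm{content}(T[s])\quad\text{and}\quad \mathrm{content}(T[c])\subseteq W_{k,s}.$$
Otherwise put $c_k^s=c$.

If the displayed test succeeds infinitely often, then $W_k=\mathrm{content}(T)$. By induction, $c_k$ is therefore finite for $k<d$. For $k=d$ the test eventually succeeds for any fixed $c$, so $c_d=\infty$. The first clause passes this on to all larger $k$. ∎

Note that a finite limit $c_k$ is attained exactly at stage $c_k$.

**Proposition 6.** *The relation $\mathcal L\le^{Strong}_{\mathbf{Part}}\mathcal L'$ is expressed by a fixed arithmetical formula in the sets $\{i:W_i\in\mathcal L\}$ and $\{i:W_i\in\mathcal L'\}$.*

*Proof.* Let $\Gamma_a(L)=\{x:(\exists i)[\langle x,i\rangle\in W_a\text{ and }D_i\subseteq L]\}$. Under a strong reduction, each text for $L\in\mathcal L$ has image $\bigcup\{\mathrm{content}(\Theta(\sigma)):\mathrm{content}(\sigma)\subseteq L\}$. This is $\Gamma_a(L)$ for some $a$ depending only on $\Theta$. Conversely, each $\Gamma_a$ is induced by an operator on texts.

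By Lemma 4, strong reducibility thus holds iff there are $a,e$ such that, for every $L\in\mathcal L$, we have $\Gamma_a(L)\in\mathcal L'$ and $\varphi_e^{K'}$ maps each grammar for $\Gamma_a(L)$ to a grammar for $L$. ∎

## 4 Complete Classes and the Operation $J$

A class that can absorb one application of $J$ can, by feeding the reduction its own output, absorb every partial learning problem.

**Theorem 7.** *$\mathcal L$ is weakly complete iff $J(\mathcal L)\le^{Weak}_{\mathbf{Part}}\mathcal L$.*

*Proof.* Necessity holds because $J(\mathcal L)\subseteq\mathcal E$. For sufficiency, let $(\Theta,\Psi)$ witness the reduction, and obtain $h$ from Lemma 4(a).

Let $T$ be a text for a language with least grammar $d$. We build texts $T_k=\bigcup_s\tau^s_k$ for all $k$ simultaneously. Let $\tau^0_k=\Lambda$. For $s>0$, obtain $\tau^s_k$ from $\tau^{s-1}_k$ by appending $\#$ and all $x\le s$ in
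$$c^s_k*\mathrm{content}(\Theta(\tau^{s-1}_{k+1})).$$
This is a recursion on $s$, so $T\mapsto\Theta(T_0)$ is given by an operator.

Since $c_d=\infty$, we have $\mathrm{content}(T_d)=N$. Let $k<d$. Before stage $c_k$, only numbers below $c_k$ enter $T_k$. From that stage on, $c_k^s=c_k$. Hence
$$\mathrm{content}(T_k)=c_k*\mathrm{content}(\Theta(T_{k+1})).$$
By downward induction, $\mathrm{content}(T_k)\in J(\mathcal L)$ and $\mathrm{content}(\Theta(T_k))\in\mathcal L$ for all $k\le d$.

It remains to recover $d$ from a grammar $p_0$ for $\mathrm{content}(\Theta(T_0))$, using $K'$. Given a grammar $p_k$ for $\mathrm{content}(\Theta(T_k))$, compute $q=h(p_k)$, a grammar for $\mathrm{content}(T_k)$. If $W_q=N$, output $k$. Otherwise find the least $n\notin W_q$, and continue with a grammar $p_{k+1}$ for $\{x:n+1+x\in W_q\}$. This procedure outputs $d$. The theorem follows by Lemma 4(b). ∎

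Since $J(\mathcal{COFIN})=\mathcal{COFIN}$, we obtain the following.

**Corollary 8.** *$\mathcal{COFIN}$ is weakly complete.*

## 5 Complete Classes and Well-Founded Trees

Fix a recursive upward closed tree $U$. We construct a decidable cofinite class $\mathcal L_U$ that is weakly complete iff $U$ has no path.

For numbers $k,e$ and a string $u$, let $b_s(k,e,u)=s$ if $u\notin U$. If $u\in U$, let $b_s(k,e,u)$ be the largest defined value among $\varphi^{K_r}_{e,r}(k,u)$ for $r\le s$, or $0$ if there is none. This is recursive and nondecreasing in $s$. Its limit $b(k,e,u)\in N\cup\{\infty\}$ has two properties.

- (B1) If $b(k,e,u)<\infty$, then $u\in U$.
- (B2) If $u\in U$ and $\varphi^K_e(k,u)$ is defined, then $\varphi^K_e(k,u)\le b(k,e,u)<\infty$.

Property (B2) holds because the approximations to a convergent $K$-computation are eventually correct.

Our languages have three kinds of elements:

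- *level tokens* $\mathrm{lev}(k,c)$, for $k,c\in N$;
- *branch tokens* $\mathrm{br}(k,e,v)$, for $e\le k$ and nonempty strings $v$;
- *marks* $\mathrm{mark}(G,j)$, for finite sets $G$ of tokens and $j\in N$.

By recursive bijections, we identify the tokens with the even numbers and the marks with the odd numbers. The *stamp* of an element is, respectively, $c$, the last entry of $v$, or $j$.

**Definition 9.** Let $c_0,\ldots,c_{d-1}\in N$ and $c_d=\infty$. Suppose strings $u_{k,e}$, for $e\le k\le d$, satisfy

- (C1) $b(k,e,v)<\min(c_k,t)$ whenever $v\diamond t\sqsubseteq u_{k,e}$, and
- (C2) $b(k,e,u_{k,e})\ge c_k$.

Then the finite set
$$F=\{\mathrm{lev}(k,c_k):k<d\}\cup\{\mathrm{br}(k,e,v):e\le k\le d,\ \Lambda\ne v\sqsubseteq u_{k,e}\}$$
is a *configuration* of *depth* $d$.

The set $F$ determines $d$, the $c_k$ and the $u_{k,e}$. Intuitively, $d$ is the grammar being encoded, and each string $u_{k,e}$ stops at its first prefix whose $b$-value reaches $c_k$.

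**Proposition 10.** *If $F\subset F'$ are configurations, then $F'$ has greater depth than $F$.*

*Proof.* Otherwise they have the same level tokens. Then some string $u_{k,e}$ of $F$ is a proper prefix of the corresponding string of $F'$. Condition (C2) for $F$ contradicts (C1) for $F'$. ∎

Condition (C1) is $\Pi^0_1$ and (C2) is $\Pi^0_2$. So there is a recursive $f$ such that a finite set $G$ of tokens is a configuration iff $W_{f(G)}$ is infinite. Put
$$Z_G=\{0\}\cup\{s>0:W_{f(G),s}\ne W_{f(G),s-1}\}.$$
These sets are uniformly recursive, and $Z_G$ is infinite iff $G$ is a configuration.

**Definition 11.** A *marking* of a finite set $F$ of tokens is a set
$$F\cup\{\mathrm{mark}(G,j_G):G\subset F\},$$
where one $j_G\in Z_G$ is chosen for each proper subset $G$ of $F$. The class $\mathcal L_U$ consists of the complements of all markings of finite sets of tokens.

Here $F$ need not be a configuration. For this reason $\mathcal L_U$ is a decidable cofinite class, with an index computable from a program for $U$. The marks will force a reduction to use configurations nevertheless.

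**Theorem 12.** *There is a pair $(\Theta,\Psi)$ that works, with target $\mathcal L_U$, on every text $T$ for an r.e. language such that the jump of $T$ computes no path of $U$.*

*Proof.* Let $T$ be such a text. Take $d$, $c^s_k$ and $c_k$ from Lemma 5.

*The strings.* For each $e\le k$ we compute infinite sequences $x^s=x^s_{k,e}$, starting with $x^0=000\ldots$. At stage $s>0$, take the least $i$ satisfying one of the following:

(i) $i=0$, $k>0$ and $c^s_{k-1}=s$;

(ii) $b_s(k,e,x^{s-1}[i])\ge\min(c^s_k,x^{s-1}(i))$;

(iii) $i=s$.

Keep the entries at positions below $i$, and change all other entries to $s$. Thus each entry records the last stage at which its position changed, and a change at one position changes all later positions.

If $k>d$, then position $0$ changes infinitely often, by (i).

Let $k\le d$. Then (i) holds only finitely often. Suppose positions $0,\ldots,i$ settle on the string $v\diamond t$. Then (ii) fails for $i$ at all large stages, so
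$$b(k,e,v)<\min(c_k,t).\tag{1}$$
If all positions settled, their limit would be a path of $U$ by (1) and (B1). This path would be recursive in the jump of $T$, which is excluded.

So there is a least position $i$ that changes infinitely often. Let $u_{k,e}$ be the limit of $x^s[i]$. It satisfies (C1) by (1). Moreover, (ii) holds for $i$ infinitely often, while $x^{s-1}(i)\to\infty$ and $c^s_k\to c_k$. This gives (C2). Hence the $c_k$ and $u_{k,e}$, for $e\le k\le d$, define a configuration $F$ of depth $d$.

*Listing tokens.* At stage $s$, call $\mathrm{lev}(k,c)$ *current* if $c=c^s_k$, and call $\mathrm{br}(k,e,v)$ current if $v\sqsubseteq x^s_{k,e}$. At that stage, $\Theta$ lists every token that is at most $s$, has stamp at most $s$, and is not current.

A token of $F$ with stamp $t$ is current at every stage $s\ge t$, so it is never listed. Every other token is current only finitely often, so it is listed. Thus the listed tokens are exactly those outside $F$.

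*Listing marks.* Let $S_s$ be the set of tokens listed by stage $s$. For a finite set $G$ of tokens, let $\ell_s(G)$ be the least token outside $G\cup S_s$. Put $m_0(G)=0$. For $s>0$, put $m_s(G)=s$ if $s\in Z_G$ and $\ell_s(G)>m_{s-1}(G)$. Otherwise put $m_s(G)=m_{s-1}(G)$.

At stage $s$, $\Theta$ lists each $\mathrm{mark}(G,j)\le s$ with $j\le s$ for which $j\ne m_s(G)$ or $G\cap S_s\neq\emptyset$. There are three cases.

- If $G\not\subseteq F$, then $G$ eventually meets $S_s$. All marks for $G$ are listed.
- If $G=F$, then $\ell_s(G)\to\infty$ and $Z_G$ is infinite. So $m_s(G)\to\infty$, and again all marks for $G$ are listed.
- If $G\subset F$, then $\ell_s(G)\le\min(F-G)$ for all $s$. So $m_s(G)$ has a final value $j_G\in Z_G$, attained at stage $j_G$. The only mark for $G$ that is never listed is $\mathrm{mark}(G,j_G)$.

The image of $T$ is therefore the complement of a marking of $F$. From any grammar for this image, $K'$ can find the finite complement and count its level tokens. The count is $d$, a grammar for $\mathrm{content}(T)$. Lemma 4(b) supplies $\Psi$. ∎

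We now show that a path of $U$ defeats every reduction.

**Theorem 13.** *Let $K\le_T X$. If $\mathcal L_U$ is weakly complete on the $X$-recursive texts, then $U$ has no $X$-recursive path.*

*Proof.* Let $(\Theta,\Psi)$ witness the hypothesis.

A *condition* is a pair $P=(\sigma,A)$, where $A$ is cofinite and $\sigma$ is a finite sequence with $\mathrm{content}(\sigma)\subseteq A$. We code $A$ by its complement. A condition $(\tau,B)$ *extends* $P$ if $\sigma\sqsubseteq\tau$ and $B\subseteq A$. The extension is *pure* if $B=A$. Put $P^+=(\sigma\diamond a,A)$, where $a=\min(A-\mathrm{content}(\sigma))$. Define
$$O(P)=\{x: x\notin\mathrm{content}(\Theta(\tau))\text{ for every pure extension }(\tau,A)\text{ of }P\}.$$

Intuitively, $O(P)$ holds the elements that $\Theta$ is committed to omit as long as the input stays inside $A$. The relation $x\in O(P)$ is decidable using $K$. If $Q$ extends $P$, then $O(P)\subseteq O(Q)$. Also, $O(P)$ is finite, since it is disjoint from the cofinite image of a recursive text for $A$ beginning with $\sigma$.

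**Claim 14.** *There is no $X$-recursive sequence $P_0,P_1,\ldots$ such that each $P_{n+1}$ is a pure extension of $P_n^+$ and $\bigcup_n O(P_n)$ is infinite.*

Otherwise the first components converge to an $X$-recursive text for the common second component. Its image omits $\bigcup_nO(P_n)$, and so is not cofinite. This proves the claim.

Call $P$ *stable* if $O(Q)=O(P)$ for every pure extension $Q$ of $P$.

**Claim 15.** *Every condition has a stable pure extension. If $P=(\sigma,A)$ is stable, then some recursive text for $A$ beginning with $\sigma$ has image $N-O(P)$.*

Suppose $P_0$ has no stable pure extension. Given $P_n$, use $K$ to find a pure extension $P_{n+1}$ of $P_n^+$ together with an element of $O(P_{n+1})-O(P_n^+)$. The resulting sequence contradicts Claim 14.

For the second assertion, start from $P$ and treat the numbers $x\notin O(P)$ in increasing order. From the present condition $Q$, pass to a pure extension $(\tau,A)$ of $Q^+$ with $x\in\mathrm{content}(\Theta(\tau))$. One exists because $O(Q^+)=O(P)$, and it is found by recursive search. The limit is the required text. This proves the claim.

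For stable $P$, it follows that $O(P)$ is a marking of a set of tokens. Call this set $F(P)$.

**Claim 16.** *Let $P$ be stable.*

*(a) If $Q$ is a stable extension of $P$ that is not pure, then $F(P)\subset F(Q)$.*

*(b) $F(P)$ is a configuration.*

For (a), Claim 15 shows that $N-O(P)$ and $N-O(Q)$ are images of recursive texts for different languages. So they differ, and $O(P)\subset O(Q)$. All markings of one set have the same cardinality. Hence $F(P)\subset F(Q)$.

For (b), write $P=(\sigma,A)$ and $F=F(P)$, and suppose $Z_F$ is finite. A marking of $F$ contains no mark for $F$ itself. By Claim 15, there is thus a pure extension $(\rho,A)$ of $P$ such that $\Theta(\rho)$ contains $\mathrm{mark}(F,j)$ for every $j\in Z_F$.

Choose a cofinite $B$ with $\mathrm{content}(\rho)\subseteq B\subset A$, and a stable pure extension $Q$ of $(\rho,B)$. By (a), $F\subset F(Q)$. So $O(Q)$ contains $\mathrm{mark}(F,j)$ for some $j\in Z_F$. But that mark already occurs in $\Theta(\rho)$, a contradiction. This proves the claim.

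Define the *depth* of a condition $P$ as the least $k$ such that $O(P)$ contains no token $\mathrm{lev}(k,c)$. For stable $P$, this is the depth of $F(P)$. Depth does not decrease under extension, and "$P$ has depth at least $k$" is r.e. in $K$.

Every condition has extensions of arbitrarily large depth. To see this, alternately pass to a stable pure extension and remove an unseen element from the second component. By Claim 16 and Proposition 10, the depths of the stable conditions increase strictly.

We now define the following objects, partial recursively in $K$ and uniformly in a parameter $e$, for $k\geq e$. Each is the first one found by a fixed dovetailed search. It is undefined if no candidate exists, or if it refers to an undefined object.

1. $P^e_e$ is a condition of depth at least $e$.
2. $P^e_{k+1}$ is a pure extension of $(P^e_k)^+$ of depth at least $k+1$.
3. $P^e_{k,\Lambda}=P^e_k$, and $P^e_{k,u\diamond t}$ is a pure extension $Q$ of $(P^e_{k,u})^+$ with $\mathrm{br}(k,e,u\diamond t)\in O(Q)$.
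4. $\psi(e,k,u)$ is a number $c$ such that $\mathrm{lev}(k,c)\in O(Q)$ for some extension $Q$ of $(P^e_{k,u})^+$, not necessarily pure.

By the recursion theorem relative to $K$, fix $e$ such that $\varphi^K_e(k,u)$ and $\psi(e,k,u)$ are the same partial function of $(k,u)$. From now on we omit the superscript $e$.

The condition $P_e$ is defined. By Claim 14, not all the $P_k$ are defined. Fix the largest $k\ge e$ for which $P_k$ is defined, and let $A$ be its second component. Then
$$\text{every pure extension of }P_k^+\text{ has depth exactly }k.\tag{2}$$

**Claim 17.** *If $u\in U$ and $P_{k,u}$ is defined, then $P_{k,u\diamond t}$ is defined for infinitely many $t$.*

Fix $n$. Since $P_{k,u}^+$ has extensions of depth greater than $k$, the value $c=\psi(e,k,u)$ is defined. By (B2) and the choice of $e$,
$$c\le b(k,e,u)<\infty.\tag{3}$$

We first move to a subset of $A$. Take a stable extension $Q=(\tau,B)$ of $P^+_{k,u}$ with $\mathrm{lev}(k,c)\in O(Q)$. The configuration $F(Q)$ has depth greater than $k$ and has $c_k=c$. Its string $u_{k,e}$ extends $u$, because either $u=\Lambda$ or $\mathrm{br}(k,e,u)\in O(P_{k,u})\subseteq O(Q)$.

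By (C1) and the first inequality of (3), this string cannot extend $u$ properly. So $O(Q)$ contains no token $\mathrm{br}(k,e,u\diamond t)$. By Claim 15, there is a pure extension $(\rho,B)$ of $Q$ with
$$\mathrm{br}(k,e,u\diamond t)\in\mathrm{content}(\Theta(\rho))\quad\text{for all }t\le n.\tag{4}$$

Now we return to $A$. Let $P$ be a stable pure extension of $(\rho,A)$. It is a pure extension of $P^+_{k,u}$, and therefore of $P_k^+$. By (2), the configuration $F(P)$ has depth $k$, so it has $c_k=\infty$.

The string $u_{k,e}$ of $F(P)$ again extends $u$. By (C2) and the second inequality of (3), it must now extend $u$ properly. Hence $\mathrm{br}(k,e,u\diamond t)\in O(P)$ for some $t$, and $t>n$ by (4). The condition $P$ is a candidate in the search for $P_{k,u\diamond t}$, so that search succeeds. This proves the claim.

Finally, suppose $y$ is an $X$-recursive path of $U$. Let $v_0=\Lambda$. Suppose $v_i$ dominates $y[i]$ and $P_{k,v_i}$ is defined. Then $v_i\in U$, since $U$ is upward closed. By Claim 17, a dovetailed search with oracle $X$ finds $t\ge y(i)$ such that $P_{k,v_i\diamond t}$ is defined. Put $v_{i+1}=v_i\diamond t$.

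The sequence $(P_{k,v_i})_{i\in N}$ is $X$-recursive, and $\mathrm{br}(k,e,v_i)\in O(P_{k,v_i})$ for all $i>0$. This contradicts Claim 14. ∎

## 6 The Complexity of Weak Completeness

We can now prove the main result.

**Theorem 18.** *The set of indices of weakly complete decidable cofinite classes is $\Pi^1_1$-complete. The same holds for indexed families and for uniformly r.e. classes.*

*Proof.* In each case, weak completeness says that there are programs for $\Theta$ and $\Psi$ such that an arithmetical condition holds for all texts and all sequences of grammars. The class $\Pi^1_1$ is closed under number quantifiers, so this property is $\Pi^1_1$.

If $U$ has no path, then $\mathcal L_U$ is weakly complete by Theorem 12. If $U$ has a path $y$, then $\mathcal L_U$ is not weakly complete, by Theorem 13 with $X=y\oplus K$.

Given a $\Pi^1_1$ set $S$, take the trees $V_n$ of (T1). Since $V_n^\uparrow$ has a path iff $V_n$ does, $n\in S$ iff $\mathcal L_{V_n^\uparrow}$ is weakly complete. An index of any of the three kinds for this class is computable from $n$. ∎

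In particular, weak completeness is not explained by the presence of a text-independent copy of one of a few standard classes.

**Corollary 19.** *Let $\mathcal B_0,\mathcal B_1,\ldots$ be weakly complete classes such that $\{\langle n,i\rangle:W_i\in\mathcal B_n\}$ is hyperarithmetical. Then there is a weakly complete decidable cofinite class to which no $\mathcal B_n$ strongly reduces. In particular, the weakly complete indexed families have no least strong degree.*

*Proof.* Otherwise, by transitivity, a decidable cofinite class $\mathcal L$ would be weakly complete iff $\mathcal B_n\le^{Strong}_{\mathbf{Part}}\mathcal L$ for some $n$. By Proposition 6 this condition is hyperarithmetical, contradicting Theorem 18. ∎

The next result shows that the restrictions to recursive and limit recursive texts in [3, 2] have no analogue for weak completeness.

**Corollary 20.** *(a) Some decidable cofinite class is weakly complete on the hyperarithmetical texts but is not weakly complete.*

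*(b) For every recursive ordinal $\alpha$, some decidable cofinite class is weakly complete on the $\emptyset^{(\alpha)}$-recursive texts but not on the $\emptyset^{(\alpha+2)}$-recursive texts.*

*Proof.* For (a), let $U=V^\uparrow$ with $V$ as in (T2). Then $U$ has a path but no hyperarithmetical path. The jump of a hyperarithmetical text is hyperarithmetical, so Theorems 12 and 13 give the result.

For (b), let $U=V^\uparrow$ with $V$ given by (T4) for $\alpha+2$. Then $U$ has a $\emptyset^{(\alpha+2)}$-recursive path. Every path of $U$ computes $\emptyset^{(\alpha+2)}$, so none is recursive in $\emptyset^{(\alpha+1)}$. Apply the same two theorems. ∎

Lastly, we measure how much a reduction depends on the text. Let $(\Theta,\Psi)$ weakly reduce $\mathcal E$ to a class of cofinite languages, and define conditions and $O(P)$ as in Theorem 13. Write $Q\prec P$ if $Q$ is a pure extension of $P^+$ and $O(P)\subset O(Q)$. Thus a step in $\prec$ is a new commitment made while reading the same language.

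The argument of Claim 14 shows that $\prec$ is well-founded. Let $\mathrm{rank}(P)=\sup\{\mathrm{rank}(Q)+1:Q\prec P\}$. For a strong reduction, $O(\sigma,A)$ depends only on $A$, so every condition has rank $0$.

**Corollary 21.** *For every recursive ordinal $\alpha$ there is a weakly complete decidable cofinite class such that every weak reduction of $\mathcal E$ to it has a condition of rank at least $\alpha$.*

*Proof.* Let $U=V^\uparrow$ with $V$ as in (T3). Then $\mathcal L_U$ is weakly complete and $\mathrm{rank}_U(\Lambda)\ge\alpha$. Given a reduction, choose $e$ and $k$ as in Theorem 13. We show, by induction on $\mathrm{rank}_U(u)$, that $\mathrm{rank}(P_{k,u})\ge\mathrm{rank}_U(u)$ whenever $u\in U$ and $P_{k,u}$ is defined.

Let $u\diamond t\in U$. By Claim 17 and the finiteness of $O(P_{k,u})$, there is $t'\ge t$ such that $P_{k,u\diamond t'}$ is defined and $\mathrm{br}(k,e,u\diamond t')\notin O(P_{k,u})$. Then $P_{k,u\diamond t'}\prec P_{k,u}$. By the induction hypothesis and upward closure,
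$$\mathrm{rank}(P_{k,u})>\mathrm{rank}(P_{k,u\diamond t'})\ge\mathrm{rank}_U(u\diamond t')\ge\mathrm{rank}_U(u\diamond t).$$
This completes the induction. Taking $u=\Lambda$ proves the corollary. ∎
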